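# A short proof of the limit theorem for nonparametric $L$-1 profile control charts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The profile control charts of Wei, Zhao and Lin (2012) rest on two limit laws, one for the largest standardized residual of a new profile and one for the sum of its absolute residuals. The existing justification passes through uniform Bahadur representations of the estimated location and scale curves. This paper gives a direct proof from one uniform bound on a weighted empirical distribution function and one deterministic lemma on medians. The argument requires no oscillation bound and no evaluation of the bias, and it weakens the rate conditions of both limit laws.

*Key words and phrases:* Jackknife, $L$-1 regression, profile control charts, weighted medians.

## 1. Introduction

In many manufacturing processes the quality of an item is recorded as a curve, or profile. A control chart learns the typical curve from in-control data in Phase I and compares new curves with it in Phase II [Woodall (2007)]. Wei, Zhao and Lin (2012) estimate the typical curve and its spread by jackknifed kernel medians. Their Theorem 1 gives an extreme value limit for the maximal deviation of a new profile and a normal limit for its cumulative deviation.

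The main difficulty is to show that both estimated curves converge uniformly, with a bias of fourth order in the bandwidth. The estimators are nonlinear, the data are dependent, and the scale estimator is built on the location estimator. Zhao, Wei and Lin (2014) meet this difficulty by bounding the modulus of continuity of a weighted empirical process and deriving a uniform Bahadur representation for each estimator.

A Bahadur representation identifies the leading stochastic term of an estimator, whereas the charts need only its size. We therefore locate each estimator by evaluating a distribution function at two points. For a symmetric kernel, the smoothed distribution function is an even function of the bandwidth $t$. Its median is thus displaced by $c(x)t^2+O(t^4)$ for some coefficient $c(x)$, and the jackknife cancels the first term whatever $c(x)$ may be. One lemma of this kind serves for both location and scale.

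The tools are classical. Härdle, Janssen and Serfling (1988) obtain uniform rates for kernel estimators by treating them as functionals of the conditional distribution function. The coupling with a logarithmic lag is taken from Zhao, Wei and Lin (2014), and the splitting of a finitely dependent sum into independent classes goes back to Hoeffding (1963). Bias cancellation by two bandwidths appears in Schucany and Sommers (1977) and Wu and Zhao (2007). The central limit theorem for the true errors is of the type due to Ibragimov (1962); see also Billingsley (1968), Section 21. No result from either paper of Wei, Zhao and Lin is assumed.

Section 2 describes the setting and states the theorem. Section 3 treats boundary locations and estimated centers, and compares the proof with the earlier approach. Section 4 contains a short discussion. The conditions are listed in Appendix A, the theorem is proved in Appendix B, and the additional results of Section 3 are proved in Appendix C.

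## 2. Methodology and main result

### 2.1. Modeling Phase I profiles

We observe $n$ independent profiles at nonrandom locations in $[a,b]$:
$$Y_{i,j}=\delta_i+\mu(x_{i,j})+s(x_{i,j})e_{i,j},\qquad 1\le j\le m_i,\quad 1\le i\le n.$$
Each error sequence is a copy of a stationary process $(e_l)$. Its marginal distribution function satisfies $F_e(0)=1/2$ and $F_e(1)-F_e(-1)=1/2$. Write $N=m_1+\cdots+m_n$ and $U_{i,j}=Y_{i,j}-\delta_i$.

For a bandwidth $t$, put $K_t(u)=K(u/t)$ and
$$w_{i,j}=w_{i,j}(x,t)=\frac{K_t(x_{i,j}-x)}{\sum_{i',j'}K_t(x_{i',j'}-x)}.$$
Given nonrandom bandwidths $b_n$ and $h_n$, the estimators are
$$\hat\mu_t(x)\in\arg\min_\theta\sum_{i,j}w_{i,j}|U_{i,j}-\theta|,\qquad \tilde\mu=2\hat\mu_{b_n}-\hat\mu_{\sqrt2b_n},$$
$$\hat s_t(x)\in\arg\min_\theta\sum_{i,j}w_{i,j}\bigl||U_{i,j}-\tilde\mu(x)|-\theta\bigr|,\qquad \tilde s=2\hat s_{h_n}-\hat s_{\sqrt2h_n}.$$
Thus $\hat\mu_t(x)$ is a weighted median of the $U_{i,j}$, and $\hat s_t(x)$ is a weighted median of the $|U_{i,j}-\tilde\mu(x)|$. Any choice of median is allowed.

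### 2.2. Deviation measures and their limits

Under the null hypothesis $H_0$, a new profile satisfies $Y_l=\delta+\mu(x_l)+s(x_l)e_l$ at nonrandom locations $x_1,\dots,x_m$. Its residuals and deviation measures are
$$\hat e_l=\frac{Y_l-\delta-\tilde\mu(x_l)}{\tilde s(x_l)},\qquad T^{(1)}=\max_{l\le m}|\hat e_l|,\qquad T^{(2)}=\sum_{l=1}^m|\hat e_l|.$$

Three points in the original statement need to be made explicit.

*Centers.* Wei, Zhao and Lin define the center of a profile to be its median, and this is the quantity subtracted. We follow that convention. Section 3.2 allows the subtracted value to differ from the center in the model.

*Locations.* The original statement does not say where the $x_l$ lie. The supporting results of Zhao, Wei and Lin (2014) hold on a fixed interval $[a+\epsilon,b-\epsilon]$. We allow the eventually larger interval
$$I_n=[a+d_n,\,b-d_n],\qquad d_n=\sqrt2\,\omega\max(b_n,h_n),$$
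where $[-\omega,\omega]$ supports $K$. Section 3.1 shows that both conclusions can fail if the locations are unrestricted.

*Moments.* The original part (ii) involves $\operatorname{Var}|e_0|$, so its hypothesis $q=2$ is understood to include $\mathbb Ee_0^2<\infty$.

Define
$$r_n=b_n^4+h_n^4+\frac{\log N}{(Nb_n)^{1/2}}+\frac{\log N}{(Nh_n)^{1/2}}.$$

**Theorem 1.** *Assume Conditions 1–4 of Appendix A and $H_0$. Let $x_1,\dots,x_m\in I_n$, and let $n,m\to\infty$.*

*(i) Suppose that $(\max_{l\le m}|e_l|-\beta_m)/\gamma_m\Rightarrow Z$ for nonrandom $\beta_m$ and $\gamma_m\downarrow0$. If $r_n\beta_m/\gamma_m\to0$, then*
$$\frac{T^{(1)}-\beta_m}{\gamma_m}\Rightarrow Z.$$

*(ii) Suppose that $\mathbb Ee_0^2<\infty$ and that Condition 1 holds with $q=2$. If $r_nm^{1/2}\to0$, then*
$$\frac{T^{(2)}-m\nu}{\sqrt m}\Rightarrow \mathcal N(0,\sigma^2),$$
*where $\nu=\mathbb E|e_0|$ and $\sigma^2=\operatorname{Var}|e_0|+2\sum_{l\ge1}\operatorname{Cov}(|e_0|,|e_l|)<\infty$.*

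The original theorem uses the larger rate $\Xi_n$, which is $r_n$ with $(\log N)^{3/2}$ in place of $\log N$. It assumes $\Xi_n\beta_m/\gamma_m\to0$ in (i). In (ii) it assumes $\Xi_nm^{3/4}\to0$ and a bounded error density. These assumptions imply the ones above.

The substance of Theorem 1 is the following bound, which is also proved in Appendix B.

**Proposition 1.** *Under Conditions 1–4, if $r_n\to0$, then*
$$\sup_{x\in I_n}\bigl\{|\tilde\mu(x)-\mu(x)|+|\tilde s(x)-s(x)|\bigr\}=O_p(r_n).$$

## 3. Applications of the argument

The results of this section are not used in the proof of Theorem 1.

### 3.1. Locations near the boundary

At an endpoint the kernel window is one-sided. The bias is then of first order, and the jackknife does not remove it.

**Proposition 2.** *Allow $x_1,\dots,x_m$ to be arbitrary points of $[a,b]$.*

*(a) Theorem 1 holds with $r_n+b_n+h_n$ in place of $r_n$.*

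*(b) Under the original rate conditions alone, each conclusion can fail, even for independent Gaussian errors. Conclusion (i) can fail with equally spaced $x_l$.*

### 3.2. Estimated centers

One may instead regard the centers as unknown parameters. An assumption on their estimates is then needed, because Conditions 1–4 permit very short Phase I profiles and arbitrarily clustered Phase II locations.

**Proposition 3.** *Suppose that estimates $\hat\delta_i$ and $\delta^*$ are subtracted in place of $\delta_i$ and $\delta$, and that $\max_i|\hat\delta_i-\delta_i|=O_p(a_n)$. Then Theorem 1 holds with $r_n+a_n$ in place of $r_n$, provided that $\delta^*-\delta=o_p(\gamma_m)$ in (i) and $\delta^*-\delta=O_p(m^{-1/2})$ in (ii).*

In particular, a root-$m$ error in the new center does not change $\sigma^2$.

### 3.3. Comparison with the earlier approach

The original proof is in a supplement to Wei, Zhao and Lin (2012), which we have not seen. We compare with the full treatment in Zhao, Wei and Lin (2014), presented there as the theoretical justification of the charts.

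That treatment proves a maximal inequality, a coupling approximation and a modulus of continuity for weighted empirical processes (Theorems 3.1–3.3 there). For each estimator it then proves a preliminary rate with second-order bias, followed by a Bahadur representation with an explicit bias function (Theorems 4.1 and 4.2). The representation for the scale also tracks the stochastic term of $\tilde\mu$ and has a six-term remainder. The jackknife is applied to these representations.

The present proof keeps the coupling and a union bound over a grid (Lemma 1). The modulus of continuity, both preliminary rates, both representations and both bias calculations are replaced by Lemma 2, which is a single Taylor expansion. The effect of $\tilde\mu$ on the scale estimator is handled by a Lipschitz bound.

## 4. Discussion

The proof never uses independence between the new profile and the Phase I data. Theorem 1 therefore also applies to a run of consecutive measurements from a Phase I profile, which is relevant because the control limits are calibrated on Phase I residuals.

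Bahadur representations remain the tool for the limit distributions of $\tilde\mu(x)$ and $\tilde s(x)$ themselves, which our argument does not give. As in the original theorem, the extreme value limit of the true errors is a hypothesis, and bandwidths chosen by cross-validation are not covered.

## Appendix A: Conditions of Theorem 1

These are the conditions of Wei, Zhao and Lin (2012).

**Condition 1 (Dependence).** We have $e_l=G(\varepsilon_l,\varepsilon_{l\pm1},\varepsilon_{l\pm2},\dots)$ with i.i.d. innovations $\varepsilon_j$ and measurable $G$. Let $e_0(k)$ be obtained from $e_0$ by replacing every $\varepsilon_j$, $|j|>k$, with an independent copy. Then $\|e_0-e_0(k)\|_q=O(\rho^k)$ for some $q>0$ and $\rho\in(0,1)$.

**Condition 2 (Locations).** The $N$ pooled Phase I locations divide $[a,b]$ into $N+1$ gaps, each of length $(b-a)/N+O(N^{-2})$, uniformly.

**Condition 3 (Kernel).** $K$ is a symmetric probability density that vanishes outside $[-\omega,\omega]$ and has a bounded derivative on that interval.

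**Condition 4 (Smoothness).** $\mu,s\in\mathcal C^4([a,b])$ and $\min s>0$. The density $f_e=F_e'$ belongs to $\mathcal C^4(\mathbb R)$, with $f_e(0)>0$ and $f_e(1)+f_e(-1)>0$.

## Appendix B: Proof of Theorem 1

We use three classical facts.

- **Koksma's inequality** [Kuipers and Niederreiter (1974), Chapter 2]. If the empirical distribution function of $z_1,\dots,z_N\in[0,1]$ is uniformly within $D$ of the uniform one, then $|N^{-1}\sum g(z_k)-\int_0^1g|\le D\,V(g)$, where $V$ denotes total variation.
- **Hoeffding's (1963) inequality.** For independent $\xi_k\in[0,1]$ and constants $w_k$, we have $\mathbb P\{|\sum w_k(\xi_k-\mathbb E\xi_k)|>u(\sum w_k^2)^{1/2}\}\le2e^{-2u^2}$ for $u>0$.
- **The central limit theorem under finite dependence** [Hoeffding and Robbins (1948), Diananda (1955)]. If $(\xi_l)$ is centered, strictly stationary, square integrable and $k$-dependent for a fixed $k$, then $m^{-1/2}\sum_{l\le m}\xi_l\Rightarrow\mathcal N(0,v)$, where $v\ge0$ is the limit of the variances.

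Rescale so that $[a,b]=[0,1]$, and set
$$H(z,y)=F_e\Bigl(\frac{y-\mu(z)}{s(z)}\Bigr),\qquad \hat H_t(x,y)=\sum_{i,j}w_{i,j}\mathbf 1\{U_{i,j}\le y\},$$
$$H_t(x,y)=\frac{\int_0^1K_t(z-x)H(z,y)\,dz}{\int_0^1K_t(z-x)\,dz}.$$
The function $H$ is $\mathcal C^4$. Hence $H_t(x,\cdot)$ is Lipschitz on bounded sets, uniformly in $x$ and $t$.

### Step 1: The weighted empirical distribution function

**Lemma 1.** *Let $t=t_n\to0$ and $\Delta=(\log N)/(Nt)^{1/2}\to0$. For each fixed $R$,*
$$\sup_{0\le x\le1,\ |y|\le R}|\hat H_t(x,y)-H_t(x,y)|=O_p(\Delta).$$

Since $H_t$ is continuous in $y$, the same bound holds for the left limits $\hat H_t(x,y-)$.

*Proof.* By Condition 2, the $k$th smallest location is $k/N+O(1/N)$. Koksma's inequality therefore gives $\sum g(x_{i,j})=N\int_0^1g+O(V(g))$. Apply this to $K_t(\cdot-x)$ and to $K_t(\cdot-x)H(\cdot,y)$. Both have variation $O(1)$ for bounded $y$, and $\int_0^1K_t(z-x)\,dz\ge t/2$ for small $t$. Hence, uniformly,
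$$\sum w_{i,j}^2\le\max w_{i,j}=O\Bigl(\frac1{Nt}\Bigr),\qquad \mathbb E\hat H_t(x,y)=H_t(x,y)+O\Bigl(\frac1{Nt}\Bigr).\tag{1}$$
Apply it also to $|K_t(\cdot-x)-K_t(\cdot-x')|$, whose integral is at most $V(K)|x-x'|$. This shows that moving $x$ by at most $1/N$ changes $\hat H_t$ and $H_t$ by $O(1/(Nt))=O(\Delta)$. So we may assume that $x$ is a multiple of $1/N$.

Let $k=\lceil A\log N\rceil$. Form $e^\circ_{i,j}$ from $e_{i,j}$ by keeping the innovations within distance $k$ of $j$ and resampling all others, independently for each $(i,j)$. Each $e^\circ_{i,j}$ has the law of $e_0$. The variables $e^\circ_{i,j}$ with $j$ in one residue class modulo $2k+1$ are independent. For $A$ large, Condition 1 and Markov's inequality give
$$\mathbb P\Bigl\{\max_{i,j}|e_{i,j}-e^\circ_{i,j}|>1/N\Bigr\}=O(N^{1+q}\rho^{qk})\to0.\tag{2}$$

Define $\hat H^\circ_t$ as $\hat H_t$, with $e^\circ_{i,j}$ in place of $e_{i,j}$. The two have the same mean. Let $v_p$ be the sum of $w_{i,j}^2$ over residue class $p$. By Hoeffding's inequality, this class contributes at most $(2v_p\log N)^{1/2}$ to $|\hat H_t^\circ-\mathbb E\hat H_t|$, except with probability $2N^{-4}$. By the Cauchy–Schwarz inequality and (1),
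$$\sum_p(2v_p\log N)^{1/2}\le\Bigl\{2(2k+1)\log N\sum w_{i,j}^2\Bigr\}^{1/2}=O(\Delta).$$
Take a union bound over the classes and over the $O(N^2)$ points of $N^{-1}\mathbb Z^2$ in $[0,1]\times[-R-1,R+1]$. With probability tending to one, $\hat H^\circ_t=H_t+O(\Delta)$ at all these points.

Finally, let $|y|\le R$. Round $y\mp(\max s)/N$ outward to multiples $y_-$ and $y_+$ of $1/N$. Outside the event in (2),
$$\hat H^\circ_t(x,y_-)\le\hat H_t(x,y)\le\hat H^\circ_t(x,y_+).$$
Both ends equal $H_t(x,y)+O(\Delta)$, since $H_t(x,\cdot)$ is Lipschitz. ∎

### Step 2: Locating a median

**Lemma 2.** *Let $\Psi(x,t,\theta)$ and its partial derivatives in $(t,\theta)$ up to order four be continuous on $[0,1]\times[-\eta,\eta]^2$. Suppose that $\Psi$ is even in $t$, that $\Psi(x,0,0)=1/2$, and that $\partial_\theta\Psi(x,0,0)>0$. Then there are a function $c$ and constants $C,\epsilon_0>0$ with the following property. If $x\in[0,1]$, $0\le t\le\epsilon_0$, $0<\epsilon\le\epsilon_0$, and a distribution function $Q$ satisfies*
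$$\sup_{|\theta|\le\eta}|Q(\theta)-\Psi(x,t,\theta)|\le\epsilon,$$
*then every median of $Q$ is within $C(t^4+\epsilon)$ of $c(x)t^2$.*

*Proof.* Let $c(x)=-\partial_t^2\Psi(x,0,0)/\{2\partial_\theta\Psi(x,0,0)\}$, which is continuous and hence bounded. The function $g(t)=\Psi(x,t,c(x)t^2)$ is even, with $g(0)=1/2$ and $g''(0)=0$. By Taylor's theorem, $|g(t)-1/2|\le Bt^4$ for small $t$, with $B$ independent of $x$.

By compactness, $\partial_\theta\Psi\ge\lambda>0$ for all $x$ and all small $(t,\theta)$. Put $u=2(Bt^4+\epsilon)/\lambda$. If $\epsilon_0$ is small, then
$$Q(c(x)t^2+u)\ge\tfrac12-Bt^4+\lambda u-\epsilon>\tfrac12,$$
and likewise $Q(c(x)t^2-u)<1/2$. Every median lies between these two points. ∎

### Step 3: Proof of Proposition 1

Extend $\mu$ and $s$ slightly beyond $[0,1]$ by their fourth-order Taylor polynomials at the endpoints. For small $|t|$, define
$$\Psi_1(x,t,\theta)=\int K(u)H\bigl(x+tu,\mu(x)+\theta\bigr)\,du,$$
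$$\Psi_2(x,t,\theta)=\Psi_1\bigl(x,t,s(x)+\theta\bigr)-\Psi_1\bigl(x,t,-s(x)-\theta\bigr).$$
Both are even in $t$, because $K$ is symmetric. At $t=\theta=0$ both equal $1/2$, and their $\theta$-derivatives are $f_e(0)/s(x)$ and $\{f_e(1)+f_e(-1)\}/s(x)$. By Condition 4, Lemma 2 applies to both for a small $\eta<\min s$. Call the resulting functions $c_1$ and $c_2$.

For $x\in I_n$ and each of the four bandwidths in use, the kernel window lies in $[0,1]$, so $\Psi_1(x,t,\theta)=H_t(x,\mu(x)+\theta)$. The bounds below are uniform in $x\in I_n$ and $|\theta|\le\eta$.

*Location.* Let $t\in\{b_n,\sqrt2b_n\}$. Then $\hat\mu_t(x)-\mu(x)$ is a median of $Q(\theta)=\hat H_t(x,\mu(x)+\theta)$. By Lemma 1, $Q(\theta)=\Psi_1(x,t,\theta)+O_p(r_n)$. Lemma 2 gives
$$\hat\mu_t(x)=\mu(x)+c_1(x)t^2+O_p(r_n).$$
Since $2b_n^2-(\sqrt2b_n)^2=0$, we obtain $\tilde\mu(x)=\mu(x)+O_p(r_n)$.

*Scale.* Let $t\in\{h_n,\sqrt2h_n\}$. Then $\hat s_t(x)-s(x)$ is a median of
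$$Q(\theta)=\sum w_{i,j}\mathbf 1\{|U_{i,j}-\tilde\mu(x)|\le s(x)+\theta\}.$$
For $|\theta|\le\eta$,
$$Q(\theta)=\hat H_t\bigl(x,\tilde\mu(x)+s(x)+\theta\bigr)-\hat H_t\bigl(x,\{\tilde\mu(x)-s(x)-\theta\}-\bigr).$$
Replace $\hat H_t$ by $H_t$, using Lemma 1, and then $\tilde\mu$ by $\mu$, using the Lipschitz property. This gives $Q(\theta)=\Psi_2(x,t,\theta)+O_p(r_n)$. By Lemma 2,
$$\hat s_t(x)=s(x)+c_2(x)t^2+O_p(r_n),$$
and the same cancellation yields $\tilde s(x)=s(x)+O_p(r_n)$. ∎

### Step 4: The two deviation measures

We have
$$\hat e_l-e_l=\frac{\{s(x_l)-\tilde s(x_l)\}e_l+\mu(x_l)-\tilde\mu(x_l)}{\tilde s(x_l)}.$$
Whenever $r_n\to0$, Proposition 1 and $\min s>0$ therefore give
$$\max_{l\le m}\frac{|\hat e_l-e_l|}{1+|e_l|}=O_p(r_n).\tag{3}$$

*Proof of (i).* Let $M_m=\max_{l\le m}|e_l|$. Since $\gamma_m\to0$, we have $M_m-\beta_m\to0$ in probability. Also $\mathbb P(M_m\ge1)\ge\mathbb P(|e_1|\ge1)=1/2$, so $\liminf\beta_m\ge1$. It follows that $r_n\to0$ and $1+M_m=O_p(\beta_m)$. By (3),
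$$|T^{(1)}-M_m|=O_p(r_n\beta_m)=o_p(\gamma_m),$$
and Slutsky's theorem proves (i).

*Proof of (ii).* By (3) and $\nu<\infty$,
$$\Bigl|T^{(2)}-\sum_{l\le m}|e_l|\Bigr|=O_p(r_nm)=o_p(\sqrt m).$$
Put $X_l=|e_l|-\nu$ and $S_m=m^{-1/2}\sum_{l\le m}X_l$. It remains to show that $S_m\Rightarrow\mathcal N(0,\sigma^2)$, and we include the standard argument.

Let $X_{l,k}=\mathbb E(X_l\mid\varepsilon_{l-k},\dots,\varepsilon_{l+k})$ and $S_{m,k}=m^{-1/2}\sum_{l\le m}X_{l,k}$. The difference $X_0-X_{0,k}$ is the conditional expectation of $|e_0|-|e_0(k)|$ given all the original innovations. Hence $\|X_0-X_{0,k}\|_2=O(\rho^k)$. As $X_{0,k}$ and $X_{l,k}$ are independent for $l>2k$, we get $\operatorname{Cov}(X_0,X_l)=O(\rho^{l/2})$. So the series for $\sigma^2$ converges absolutely, and $\|S_m\|_2\to\sigma$.

For fixed $j$, the sequence $X_{l,j+1}-X_{l,j}$ is centered and $(2j+2)$-dependent, with $L_2$ norm $O(\rho^j)$. Therefore
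$$\zeta_k:=\sup_m\|S_m-S_{m,k}\|_2\le C\sum_{j\ge k}(4j+5)^{1/2}\rho^j\to0\qquad(k\to\infty).$$
For fixed $k$, the central limit theorem under finite dependence gives $S_{m,k}\Rightarrow\mathcal N(0,\sigma_k^2)$, where $\sigma_k=\lim_m\|S_{m,k}\|_2$. Thus $|\sigma_k-\sigma|\le\zeta_k$ and, for each real $u$,
$$\limsup_m\bigl|\mathbb E\exp(\mathrm iuS_m)-\exp(-\sigma_k^2u^2/2)\bigr|\le|u|\zeta_k.$$
Letting $k\to\infty$ completes the proof of Theorem 1. ∎

## Appendix C: Proofs for Section 3

*Proof of Proposition 2(a).* For all $x\in[0,1]$ and bounded $y$, we have $H_t(x,y)=H(x,y)+O(t)$. Repeat Step 3, comparing the two functions $Q$ with $\Psi_1(x,0,\cdot)$ and $\Psi_2(x,0,\cdot)$. Lemma 2 with $t=0$ gives the rate $r_n+b_n+h_n$ on all of $[0,1]$. Step 4 is unchanged. ∎

*Proof of Proposition 2(b).* On $[0,1]$, take $\mu\equiv0$, $s(x)=2-x$ and independent $\mathcal N(0,\tau^2)$ errors, with $\tau$ chosen so that $|e_0|$ has median 1. Let $b_n=h_n=h=N^{-1/10}$, so that $\Xi_n\sim2h^4$. Put $\kappa=2\int_0^\infty uK(u)\,du>0$.

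Let $0\le x\le h^2$ and $t\in\{h,\sqrt2h\}$. The density on $[0,1]$ proportional to $K_t(\cdot-x)$ has mean $\kappa t+O(h^2)$ and support of length $O(h)$. By Taylor's theorem, $H_t(x,y)=H(\kappa t,y)+O(h^2)$ for bounded $y$.

Repeat Step 3, now comparing with $\Psi_1(\kappa t,0,\cdot)$ and $\Psi_2(\kappa t,0,\cdot)$. Uniformly in these $x$, we get $\hat\mu_t(x)=O_p(h^2)$ and $\hat s_t(x)=2-\kappa t+O_p(h^2)$. Hence $\tilde s(x)=2(1-\alpha h)+O_p(h^2)$ with $\alpha=(1-2^{-1/2})\kappa>0$. Uniformly over $l$ with $x_l\le h^2$,
$$|\hat e_l|=(1+\alpha h)|e_l|+O_p(h^2)(1+|e_l|).\tag{4}$$

For (i), take $m=\lceil\exp(h^{-2})\rceil$ and $x_l=l/m$. The classical Gumbel limit for Gaussian maxima holds with $\gamma_m=\tau(2\log m)^{-1/2}$ and $\beta_m=\tau(2\log m)^{1/2}+o(1)$. Thus $\Xi_n\beta_m/\gamma_m=O(h^2)\to0$. The same limit law shows that
$$\max_{l\le mh^2}|e_l|=\sqrt2\,\tau/h+o_p(1)=\beta_m+o_p(1).$$
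By (4), $T^{(1)}\ge\beta_m+\sqrt2\,\tau\alpha+o_p(1)$. So $(T^{(1)}-\beta_m)/\gamma_m\to\infty$ in probability.

For (ii), take $m=\lceil h^{-4}\rceil$ and $x_l=lh^2/m$. Then $\Xi_nm^{3/4}=O(h)\to0$. But (4) gives $(T^{(2)}-m\nu)/\sqrt m=\alpha\nu h\sqrt m+O_p(1)$, which tends to infinity in probability. ∎

*Proof of Proposition 3.* Let $d=\max_i|\hat\delta_i-\delta_i|$. The empirical distribution function computed with the $\hat\delta_i$ lies between $\hat H_t(x,y-d)$ and $\hat H_t(x,y+d)$. Lemma 1 thus holds for it with error $O_p(\Delta+a_n)$, and Step 3 gives the rate $r_n+a_n$.

Subtracting $\delta^*$ amounts to replacing $e_l$ in (3) by $e_l-u_l$, where $u_l=(\delta^*-\delta)/s(x_l)$. In (i), this changes $M_m$ by $o_p(\gamma_m)$.

In (ii), use the elementary inequality
$$\bigl||e-u|-|e|+u\operatorname{sgn}e\bigr|\le2|u|\,\mathbf 1\{|e|\le|u|\},$$
familiar from the theory of least absolute deviations [see Pollard (1991)]. With probability tending to one, $\max_l|u_l|\le m^{-1/4}$, and then
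$$\Bigl|\sum_l|e_l-u_l|-\sum_l|e_l|\Bigr|\le|\delta^*-\delta|\Bigl\{\Bigl|\sum_l\frac{\operatorname{sgn}e_l}{s(x_l)}\Bigr|+\frac2{\min s}\sum_l\mathbf 1\{|e_l|\le m^{-1/4}\}\Bigr\}.$$
The second sum in braces has mean $o(m)$. The first is centered because $F_e(0)=1/2$. By martingale convergence, $\operatorname{sgn}e_0$ is an $L_2$ limit of functions of finitely many innovations. Hence $\operatorname{Cov}(\operatorname{sgn}e_0,\operatorname{sgn}e_l)\to0$, and the first sum has variance $o(m^2)$. The right-hand side is therefore $O_p(m^{-1/2})\,o_p(m)=o_p(\sqrt m)$, and Step 4 applies. ∎
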